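# On the Structure and Optimal Prediction of Conditionally Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A random sequence is conditionally stationary if, for all large $\ell$, the law of an observation given the $\ell$ preceding ones does not depend on time. We determine when a recurrent sequence of this kind can be predicted as accurately as if its law were known. The basic result is that an equivalent invariant measure of the one-step kernel, finite or infinite, lifts to a stationary measure on paths with the same conditional laws. It follows that the conditional law given the whole past can be learned without mixing, smoothness or Markov assumptions, even under null recurrence.

When the observations may carry a three-valued mark, our conditions are exact. Prediction at all times is possible if and only if the marginals are positive recurrent. For ergodic sequences with an invariant measure, prediction at the visits to a set is possible if and only if the set has finite measure. Prediction fails if conditional stationarity is given up at any infinite set of orders. Finally, a non-degenerate real Gaussian sequence is conditionally stationary only if it is stationary or autoregressive.

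*2020 Mathematics Subject Classification:* 62M20, 62G05, 60G25, 37A40.
*Keywords and Phrases:* Nonparametric prediction, conditional stationarity, null recurrence, invariant measure, approximately Markov sequence.

## 1 Introduction

Let $X=\{X_n:n\ge1\}$ be a random sequence in $S=\mathbb R^d$ with unknown law, and write $X_i^j=(X_i,\dots,X_j)$. A *rule* computes from $X_1^n$ a probability measure $\hat F_n$ on $S$. Its error is

$$\varepsilon_n=\beta\big(\hat F_n,\;P(X_{n+1}\in\cdot\mid X_1^n)\big),\tag{1.1}$$

where $\beta(G,G')$ is the supremum of $|\int g\,dG-\int g\,dG'|$ over the 1-Lipschitz functions with $|g|\le1$. This distance metrizes weak convergence. We ask for which non-stationary sequences the error can be driven to zero.

Caires and Ferreira (2003) argued that the essential requirement is the invariance in time of the conditional laws. Say that $X$ is *conditionally stationary at order $\ell$* if there is a kernel $F_\ell$ such that

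$$P(X_{n+1}\in\cdot\mid X_{n-\ell+1}^n)=F_\ell(\,\cdot\mid X_{n-\ell+1}^n)\quad\text{a.s. for all } n\ge\ell.\tag{1.2}$$

Building on Collomb (1984), they proved the consistency of moving-window estimators at a fixed order. To compare these with the optimal predictor they assumed (1.2) at all large orders, and this is what *conditionally stationary* will mean here. Their comparison has two further ingredients. One is uniform consistency, which they derive from a mixing rate, two-sided bounds on the marginals, and moment and continuity conditions. The other is the *approximate Markov property*, the postulate that the remote past matters little, uniformly in time. They also remarked that natural examples, other than stationary and Markov sequences, are hard to find.

For stationary sequences no such ingredients are needed. The rules of Ornstein (1978), Algoet (1992) and Morvai, Yakowitz and Györfi (1996) give $\varepsilon_n\to0$ in probability and almost surely in Cesàro mean; see also Morvai and Weiss (2011). Bailey (1976) showed that no rule gives $\varepsilon_n\to0$ almost surely for all of them. Outside stationarity, Yakowitz (1993) and Karlsen and Tjøstheim (2001) treated null recurrent sequences, under the Markov property. Hanneke (2021, 2022) allowed very general processes, but compared the learner with a fixed function of a covariate, and not with the law given the whole past. Ryabko and Ryabko (2015) showed that the existence of an accurate stationary predictor does not make a process learnable.

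Our main result, Theorem 2.1, describes the structure of recurrent conditionally stationary sequences. Suppose the one-step kernel has an equivalent $\sigma$-finite invariant measure, which is automatic for discrete sequences and for kernels with densities. Then $X$ arises from a stationary measure, possibly infinite, by changing the law of a fixed number of initial values. The closest precedent we know is the theorem of Diaconis and Freedman (1980), in which recurrence turns a different symmetry into a mixture of Markov chains.

In Section 3 we deduce that the rule of Morvai, Yakowitz and Györfi is consistent at the visits to sets of finite invariant measure. This contains the stationary case. To our knowledge it is the first such theorem for null recurrent sequences with unbounded memory. Section 4 shows that the approximate Markov property follows from positive recurrence, and proves converses: Theorems 4.1 and 4.2 give necessary and sufficient conditions for prediction, and Theorem 4.3 shows that (1.2) is needed at all but finitely many orders. Section 5 shows that there are no new real Gaussian examples. We obtain no rates of convergence, and recurrent sequences with no $\sigma$-finite invariant measure are covered only by Theorem 4.1.

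The following example shows that the results reach beyond stationary and Markov sequences. Take the modulus of a simple random walk started at zero. Give its $j$-th excursion the sign $\xi_j$, where $\xi$ is *any* stationary sequence of signs independent of the walk. Given the walk, the signs from any specified excursion onwards are distributed as $\xi$. Hence the law of $(X_k,X_{k+1},\dots)$ given $X_k$ does not depend on $k$, and $X$ is conditionally stationary by Lemma 2.1 below. This sequence is null recurrent, and if $\xi$ is not Markov of any order then neither is $X$. Theorem 3.1 applies at its visits to any bounded set.

## 2 Recurrent Sequences

Fix $m\ge1$. We call $U_k=X_k^{k+m-1}$ a *context*, denote its law by $\mu_k$, and put

$$\bar\mu_n=\frac1n\sum_{k=1}^n\mu_k,\qquad \lambda=\sum_{k\ge1}2^{-k}\mu_k .$$

Let $\theta$ be the shift on $\Omega=S^{\mathbb N}$ and $P_k$ the law of $(X_k,X_{k+1},\dots)$. To verify (1.2) we use a form of the factorization criterion for sufficiency.

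**Lemma 2.1.** *Let $Z$ be a random sequence such that $Z_k^{k+\ell}$ has law $\nu_kH$ for every $k$, where the $\nu_k$ are probability measures and $H$ is a fixed kernel. Suppose there is a measurable $\psi$ such that, for all $y$, $\psi(z_1^\ell)=y$ for $H(y,\cdot)$-almost all $z$. Then $Z$ is conditionally stationary at order $\ell$.*

*Proof.* Put $\nu=\sum2^{-k}\nu_k$. The density of $\nu_kH$ with respect to $\nu H$ is $(d\nu_k/d\nu)(\psi(z_1^\ell))$. It does not involve $z_{\ell+1}$, so the conditional law of $z_{\ell+1}$ given $z_1^\ell$ under $\nu H$ serves for every $k$. □

Our standing assumption is the following.

**C0** $X$ is conditionally stationary at every order $\ell\ge m$.

Under **C0**, let $Q(u,\cdot)$ be the law of the path that begins with $u\in S^m$ and is continued by means of $F_m,F_{m+1},\dots$. Let $T(u,\cdot)$ be the law of the second context of this path. The *one-step kernel* $T$ depends only on $F_m$, and

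$$P_k=\mu_kQ,\qquad \mu_{k+1}=\mu_kT.\tag{2.1}$$

The remaining assumptions concern only $\mu_1$ and $T$.

**C1** (Recurrence) For every Borel set $B$, the sum $\sum_k\mu_k(B)$ is either $0$ or $\infty$.

**C2** There is a $\sigma$-finite measure $\pi$, equivalent to $\lambda$, with $\pi T=\pi$.

**C3** (Positive recurrence) $\liminf_n\bar\mu_n(B)>0$ whenever $\mu_1(B)>0$.

Some recurrence is indispensable, since every deterministic sequence of distinct points satisfies **C0**. Note that under **C1** the sum $\sum_k\int\varphi\,d\mu_k$ is $0$ or $\infty$ for every measurable $\varphi\ge0$.

In the usual models **C2** follows from **C1**. If $X$ takes countably many values, **C1** says that every possible context is a recurrent state of $T$, and each recurrent class carries an invariant measure. If the laws $F_m(\cdot\mid u)$ have densities with respect to one $\sigma$-finite measure, then $T^m$ is an integral operator on $L^1(\lambda)$, and **C1** says that $T$ is conservative. A conservative Markov operator with an integral power has an equivalent $\sigma$-finite invariant measure. This is Harris's theorem, applied on each of the countably many ergodic classes; see Foguel (1969), Chapters V and VI.

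Assumption **C3** is much weaker than assumption A1 of Caires and Ferreira (2003), which makes all the $\mu_k$ locally comparable up to constants. The next lemma is classical in substance (Krengel (1985), Section 3.4). We prove the form that we need.

**Lemma 2.2.** *Assume* **C0**.

(i) **C3** *implies* **C1**, *and it implies* **C2** *with a probability measure $\pi$. Moreover, $\int\varphi\,d\pi<\infty$ whenever $\varphi\ge0$ and $\sup_k\int\varphi\,d\mu_k<\infty$.*

(ii) *If* **C1** *holds and no probability measure satisfies* **C2**, *then there are $c>0$, integers $n_i\to\infty$ and disjoint Borel sets $A_i$ with $\bar\mu_{n_i}(A_i)\ge c$.*

*Proof.* (i) Let $\hat T$ be the action of $T$ on densities with respect to $\lambda$. By Komlós (1967), every bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. to an integrable function. Apply this to $d\bar\mu_n/d\lambda$, and call the means $h_j$ and their limit $h$.

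Since $\|\bar\mu_nT-\bar\mu_n\|\le2/n$, we have $\hat Th_j-h_j\to0$ in $L^1$, hence a.e. along a subsequence. Fatou's lemma gives $\hat Th\le h$. Equality holds because $\hat T$ preserves integrals.

If $\mu_1(h=0)>0$, Egorov's theorem yields a set $B$ with $\mu_1(B)>0$ and $\int_Bh_j\,d\lambda\to0$, contrary to **C3**. So $\mu_1\ll h\lambda$, and by invariance $\mu_k\ll h\lambda$ for all $k$. Thus $h>0$ a.e. This forces $\sum_kd\mu_k/d\lambda=\infty$ a.e., which is **C1**. Take $\pi$ proportional to $h\lambda$. The last assertion follows from Fatou's lemma.

(ii) Suppose there are no such sets. Then $\sup_n\bar\mu_n(A_i)\to0$ for every disjoint sequence $\{A_i\}$. The $\bar\mu_n$ are therefore uniformly countably additive, and a subsequence converges setwise (Dunford and Schwartz (1958), IV.9.1). The limit $\pi$ is an invariant probability measure with $\pi\ll\lambda$.

Put $B=\{d\pi/d\lambda=0\}$. By invariance $T(u,B)=0$ for $\lambda$-almost all $u\notin B$, so

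$$\mu_k(B)-\mu_{k+1}(B)=\int_BT(u,B^c)\,\mu_k(du).$$

These terms have a finite sum, so they vanish by **C1**. Hence $\mu_k(B)=\pi(B)=0$ for all $k$. Then $\pi$ satisfies **C2**, a contradiction. □

**Theorem 2.1.** *Suppose* **C0**, **C1** *and* **C2** *hold, and put $N=\pi Q$. Then $N$ is shift invariant, and $N$-almost every point of any measurable set returns to that set. The law of $X$ is*

$$P_1(d\omega)=\frac{d\mu_1}{d\pi}(\omega_1^m)\,N(d\omega).\tag{2.2}$$

The equation $\pi T=\pi$ involves only $m+1$ coordinates, whereas the conclusion involves all of them. Nor can we simply pass to a limit in (2.1), because when $\pi$ is infinite the normalized sums $\mu_1+\dots+\mu_n$ need not converge to it. We show instead that the densities of these sums rarely increase by a fixed factor in one step of the path. The estimate is in the spirit of the logarithmic Caccioppoli inequality for superharmonic functions.

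*Proof.* Formula (2.2) follows from (2.1). Write $f_k=d\mu_k/d\pi$ and

$$g_n=f_1+\dots+f_n,\qquad g_n'=f_2+\dots+f_{n+1}.$$

Both sequences increase to infinity $\pi$-a.e. Otherwise $\sum_kf_k$ would be bounded on a set of finite positive $\pi$-measure, which contradicts **C1** and **C2**.

On $\Omega$ define $a=g_n(\omega_1^m)$ and $b=g_n'(\omega_2^{m+1})$. Both $\omega_1^m$ and $\omega_2^{m+1}$ carry $N$ to $\pi$. Since $P_k\theta^{-1}=P_{k+1}$, summing (2.1) over $k$ gives

$$\int a\,(h\circ\theta)\,dN=\int g_n'(\omega_1^m)\,h\,dN\tag{2.3}$$

for every measurable $h\ge0$. There are three steps.

**(a)** *For all $n$, all $L>0$ and all $\delta\in(0,1)$,*

$$N\big(b\ge2L,\ a\le(1-\delta)b\big)\le\frac4{\delta^2L}.\tag{2.4}$$

Fix $t>0$. We have $\int a\,dN=n$ and $N(b>t)\le n/t$, so the integrals below are finite. Take for $h$ in (2.3) the indicator of $\{g_n'(\omega_1^m)>t\}$. Using $g_n\le g_n'+f_1$, we get

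$$\int_{\{b>t\}}(a-t)\,dN=\int(g_n'-t)^+d\pi\ \ge\ \int(g_n-t)^+d\pi-1=\int(a-t)^+dN-1 .$$

As $a-t=(a-t)^+-(t-a)^+$, it follows that

$$\int_{\{b>t\}}(t-a)^+\,dN\le1 .$$

Integration against $t^{-2}dt$ over $(L,\infty)$ gives

$$\int\!\!\int_L^\infty 1_{[t<b]}\,\frac{(t-a)^+}{t^2}\,dt\,dN\le\frac1L .$$

On the event in (2.4), the interval $(1-\delta/2)b\le t<b$ lies in $(L,\infty)$, and $t-a\ge\delta b/2$ on it. The inner integral is therefore at least $\delta^2/4$, which proves (2.4).

**(b)** *$N(\theta^{-1}A)\le N(A)$ for every measurable $A$.*

In (2.3) take $h=1_A/g_n'(\omega_1^m)$ where the denominator is at least $2L$, and $h=0$ elsewhere. This gives

$$\int_{\theta^{-1}A\cap\{b\ge2L\}}\frac ab\,dN\le N(A).$$

Together with (2.4) it yields

$$N\big(\theta^{-1}A\cap\{b\ge2L\}\big)\le\frac{N(A)}{1-\delta}+\frac4{\delta^2L}.$$

Let $n\to\infty$, so that $b\uparrow\infty$ a.e. Then let $L\to\infty$, and finally $\delta\to0$.

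**(c)** *Almost every point of $A$ returns to $A$, and $N(\theta^{-1}A)\ge N(A)$.*

Let $r(\omega)=\inf\{j\ge1:\theta^j\omega\in A\}$ and $A'=A\cap\{r=\infty\}$. An orbit visits $A'$ at most once, so for every $n$

$$\int g_n(u)\,Q(u,A')\,\pi(du)=\sum_{k=1}^nP_k(A')\le1 .$$

Letting $n\to\infty$ shows that $N(A')=0$. Next, $\theta^{-1}(A^c\cap\{r=j\})=\{r=j+1\}$, so by **(b)**

$$N(r=j)\ge N(A\cap\{r=j\})+N(r=j+1).$$

By iteration, $N(\theta^{-1}A)=N(r=1)\ge\sum_jN(A\cap\{r=j\})=N(A)$. □

Call $X$ *ergodic* if every shift invariant set has $P_1$-probability $0$ or $1$. Such a set has the same probability under every $P_k$, and $N$ is equivalent to $\sum2^{-k}P_k$, so $N$ is then ergodic too. In that case Theorem 2.1 and Hopf's ratio ergodic theorem give

$$\frac{\sum_{k=1}^ng(X_k,X_{k+1},\dots)}{\sum_{k=1}^nh(X_k,X_{k+1},\dots)}\to\frac{\int g\,dN}{\int h\,dN}\quad\text{a.s.}\tag{2.5}$$

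for all $g,h\in L^1(N)$ with $h\ge0$ and $\int h\,dN>0$. For example, let $B$ be a fixed window with $0<\pi(B)<\infty$. The empirical law of the values that follow the contexts in $B$ converges weakly a.s. to $\pi(B)^{-1}\int_BF_m(\cdot\mid u)\,\pi(du)$, with no mixing condition.

## 3 Consistency

We use the rule of Morvai, Yakowitz and Györfi (1996). Let $[x]_j=2^{-j}\lfloor2^jx\rfloor$, taken coordinatewise, and call $[X_s]_j$ the *symbol of level $j$* at time $s$. Given $X_1^n$, put $l_0=1$. At stage $j\ge1$, take the word formed by the last $l_{j-1}$ symbols of level $j$. Let $t_j$ be the least $t\ge1$ such that the same word also ends at time $n-t$, and put $l_j=l_{j-1}+t_j$. Stop when the data contain no such occurrence. If $J_n$ stages have been completed, set

$$\hat F_n=\frac1{J_n}\sum_{j=1}^{J_n}\delta_{X_{n+1-t_j}},\tag{3.1}$$

with $\hat F_n=\delta_0$ if $J_n=0$. This rule requires no knowledge of $m$, $T$ or $\pi$. For a Borel set $K\subset S^m$, the rule *informed of $K$* is defined in the same way, with the symbols $([X_s]_j,1_K(X_{s-m+1}^s))$, $s\ge m$.

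Let $\sigma_1<\sigma_2<\cdots$ be the times $n\ge m$ at which $X_{n-m+1}^n\in K$.

**Theorem 3.1.** *Suppose* **C0**, **C1** *and* **C2** *hold and $\pi(K)<\infty$. On $\{\sigma_1<\infty\}$ all the $\sigma_i$ are a.s. finite, and the rule informed of $K$ satisfies*

$$\varepsilon_{\sigma_i}\to0\ \text{ in probability},\qquad\frac1n\sum_{i=1}^n\varepsilon_{\sigma_i}\to0\ \text{ a.s.}\tag{3.2}$$

*If $\pi$-almost every point has a neighbourhood of finite $\pi$-measure, the uninformed rule satisfies (3.2) for every such $K$.*

The last proviso holds if $\pi$ is finite or $X$ is integer-valued.

*Proof.* Once Theorem 2.1 is available, we can carry the argument of Morvai, Yakowitz and Györfi (1996) over to an infinite measure. We then pass from backward to forward estimates by the device of Maker (1940).

**(a)** *The two-sided measure.* Apply Kolmogorov's extension theorem on each set $\{\omega_1^m\in B\}$ with $\pi(B)<\infty$. This extends $N$ to a shift invariant measure on $S^{\mathbb Z}$, still denoted by $N$. Almost every point of such a set returns to it, and the return map preserves its finite measure. By Poincaré's theorem there is no wandering set of positive measure. Hence almost every point of any measurable set returns to it infinitely often, in both directions of time.

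For $n\ge m$, the kernel $F_n(\cdot\mid\omega_{1-n}^0)$ is the conditional law under $N$ of $\omega_1$ given $\omega_{1-n}^0$. Martingale convergence on the sets $\{\omega_{1-m}^0\in B\}$ of finite measure gives

$$\beta\big(F_n(\cdot\mid\omega_{1-n}^0),F_\infty\big)\to0\quad N\text{-a.e.},\tag{3.3}$$

where $F_\infty$ is the conditional law of $\omega_1$ given $\omega_{-\infty}^0$.

**(b)** *The backward estimate.* Put $A=\{\omega_{1-m}^0\in K\}$, and run the rule on the infinite past $\omega_{-\infty}^0$. There are countably many words, so by **(a)** all the $t_j$ are finite a.e. Write $Y_j=\omega_{1-t_j}$.

Let $\mathcal G_j$ be generated by the word sought at stage $j$, including its length. This word determines the outcome of all earlier stages. Hence an atom $C$ of $\mathcal G_j$ consists of all the paths on which a certain word ends at time $0$. The $\mathcal G_j$ increase, they generate $\sigma(\omega_{-\infty}^0)$, and $[Y_j]_j$ is $\mathcal G_{j+1}$-measurable.

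Let $r_C$ be the first forward return time to $C$. A shift by $t$ shows that

$$N(C,\ t_j=t,\ \omega_{1-t}\in D)=N(C,\ r_C=t,\ \omega_1\in D)$$

for every Borel set $D$. Summing over $t$ and using **(a)**, we get

$$N(C,\ Y_j\in D)=N(C,\ \omega_1\in D).\tag{3.4}$$

Almost every point of $A$ lies in an atom of finite measure of some $\mathcal G_{j_0}$. For the informed rule this is because its atoms are contained in $A$. For the uninformed rule it is because the atoms eventually confine $\omega_{1-m}^0$ to an arbitrarily small cube.

Fix one of these countably many atoms and normalize $N$ on it. Let $g$ be bounded and Lipschitz. For $j\ge j_0$, (3.4) and martingale convergence give

$$E[g(Y_j)\mid\mathcal G_j]=E[g(\omega_1)\mid\mathcal G_j]\to\int g\,dF_\infty\quad\text{a.s.}$$

The variables $g([Y_j]_j)-E[g([Y_j]_j)\mid\mathcal G_j]$ are bounded martingale differences, so their averages tend to zero a.s. Since $g(Y_j)-g([Y_j]_j)=O(2^{-j})$ uniformly, we obtain

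$$\frac1J\sum_{j=1}^Jg(Y_j)\to\int g\,dF_\infty\quad\text{a.s.}\tag{3.5}$$

Countably many such $g$ determine weak convergence. Also, the number of stages that can be completed from $\omega_{1-n}^0$ tends to infinity. Let $e_n(\omega)$ be the distance between $F_n(\cdot\mid\omega_{1-n}^0)$ and the forecast computed from $\omega_{1-n}^0$. By (3.3) and (3.5), $e_n\to0$ a.e. on $A$.

**(c)** *The forward estimate.* Realize $X$ as $(\omega_1,\omega_2,\dots)$ under the measure (2.2) on $S^{\mathbb Z}$. Then $\varepsilon_n=e_n(\theta^n\omega)$ for $n\ge m$. On $\{\sigma_1<\infty\}$ put $\omega'=\theta^{\sigma_1}\omega$. Its law is absolutely continuous with respect to the finite measure $N|_A$, which is preserved by the return map $\theta_A$. In particular all the $\sigma_i$ are finite.

Put $e_L^*=\sup_{n\ge L}e_n\le2$. For $i\ge L\ge m$ we have $\sigma_i\ge L$, so

$$\varepsilon_{\sigma_i}\le e_L^*(\theta_A^{\,i-1}\omega').$$

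The $N$-measure of $A\cap\{e_L^*\circ\theta_A^{\,i-1}>\delta\}$ does not depend on $i$ and tends to zero as $L\to\infty$. Absolute continuity gives the first part of (3.2). By Birkhoff's theorem, the upper limit of the averages in (3.2) is at most the conditional mean of $e_L^*$ given the $\theta_A$-invariant sets, evaluated at $\omega'$. This decreases to zero a.s. as $L\to\infty$. □

## 4 Approximately Markov Sequences

Call $X$ *approximately Markov* if, for every $\delta>0$,

$$\lim_{\ell\to\infty}\ \sup_{n\ge\ell}P\Big(\beta\big(P(X_{n+1}\in\cdot\mid X_1^n),\,P(X_{n+1}\in\cdot\mid X_{n-\ell+1}^n)\big)>\delta\Big)=0.\tag{4.1}$$

This is condition (3.3) of Caires and Ferreira (2003), with conditional laws in place of conditional means. Means are treated in Corollary 4.1.

Any single sequence is predicted by the rule that knows its law, so a converse to Theorem 3.1 must concern a family of sequences. We form the family by recording one extra three-valued measurement. A *marked version* of $X$ is a sequence $Z_n=(X_n,W_n)$ in which $W$ is the output of a stationary channel with input $X$. That is, the law of $W$ given $X$ is a kernel $M$ from $\Omega$ to $\{-1,0,1\}^{\mathbb N}$ with $M(\theta\omega,\cdot)=M(\omega,\cdot)\circ\theta^{-1}$. Constant marks give back $X$.

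Marked versions inherit our assumptions. Under **C0** the law of $(Z_k,Z_{k+1},\dots)$ is $\mu_kQ'$ for a fixed kernel $Q'$. Hence $Z$ satisfies **C0** by Lemma 2.1, and it satisfies **C1** or **C3** if $X$ does. If **C1** and **C2** hold, $N\otimes M$ is shift invariant. Its marginal on marked contexts then satisfies **C2** for $Z$ and projects onto $\pi$.

All our converses use one construction. Let $X$ be any sequence whose contexts a.s. visit $K$ infinitely often. Let $\kappa:\Omega\to\{0,1,2,\dots\}$ be measurable, and put $\kappa_t=\kappa(X_t,X_{t+1},\dots)$. Suppose there are $c>0$ and integers with $m_i\to\infty$ and $m_i/n_i\to0$ such that

$$\frac1{n_i}\sum_{j=1}^{n_i}P(\kappa_{\sigma_j+1}=i)\ge c\quad\text{for all large } i.\tag{4.2}$$

A *code* is a family $b=(b^{(i)})_{i\ge1}$, where $b^{(i)}$ is a sequence of signs with period $n_i+m$. Take the following variables, independent of each other and of $X$: a uniform phase $\phi_i$ modulo $n_i+m$, a uniformly chosen sign sequence $\eta^{(i)}$ with period $m_i$, and fair bits $G_t\in\{0,1\}$. Put $\xi^{(0)}\equiv1$ and

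$$\xi^{(i)}_q=b^{(i)}_{q+\phi_i}\,\eta^{(i)}_q,\qquad q(t)=\#\{k<t:U_k\in K\},\qquad W_t=G_t\,\xi^{(\kappa_t)}_{q(t)}.\tag{4.3}$$

For every code the streams $\xi^{(i)}$ are jointly stationary, so (4.3) defines a marked version $Z^b$. Any $m_i$ consecutive terms of $\xi^{(i)}$ are independent fair signs. Placing fresh randomness on successive disjoint sets is an idea used by Hanneke (2021). Here the periodic streams let the true conditional law recover what a rule cannot.

**Lemma 4.1.** *For every rule there is a code $b$ such that the errors on $Z^b$ satisfy $\limsup_n n^{-1}\sum_{j\le n}E\varepsilon_{\sigma_j}>0$. If $K=S^m$, no $Z^b$ is approximately Markov.*

*Proof.* Fix $b$ and a large $i$. Put $\zeta=(\phi_i,\eta^{(i)})$, $\mathcal F_j=\sigma(Z_1^{\sigma_j})$ and

$$w_j=E[W_{\sigma_j+1}\mid\mathcal F_j],\qquad w_j^+=E[W_{\sigma_j+1}\mid\mathcal F_j,\zeta].$$

The mark $W_{\sigma_j+1}$ is $\mathcal F_{j+1}$-measurable. Pinsker's inequality and the chain rule for mutual information therefore give

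$$\sum_jE(w_j^+-w_j)^2\le2\sum_jI(W_{\sigma_j+1};\zeta\mid\mathcal F_j)\le2\log\big((n_i+m)2^{m_i}\big)=o(n_i).\tag{4.4}$$

Let $\chi_j$ be the indicator that $G_t=0$ for all $t$ with $\sigma_j-m+1<t\le\sigma_j$. It is $\mathcal F_j$-measurable, since $G_t=|W_t|$. Define

$$s_j=\chi_j\big(\xi^{(i)}_j+\dots+\xi^{(i)}_{j+m-1}\big).$$

Then $|s_j|\le m$, and $s_j$ is determined by $\mathcal F_j$ and $\zeta$. Observe that $q(\sigma_j-m+1)=j-1$ and $j\le q(\sigma_j+1)\le j+m-1$. Conditioning on $X$, we find

$$E[s_jw_j^+]=E[s_jW_{\sigma_j+1}]=2^{-m}P(\kappa_{\sigma_j+1}=i).$$

By (4.2), (4.4) and the Cauchy–Schwarz inequality, uniformly in $b$,

$$\frac1{n_i}\sum_{j=1}^{n_i}E[s_jw_j]\ge2^{-m}c-o(1).\tag{4.5}$$

Let $\hat w_j$ be the mean, under the rule's forecast at time $\sigma_j$, of the mark coordinate truncated to $[-1,1]$. Then $\varepsilon_{\sigma_j}\ge|w_j-\hat w_j|\ge s_j(w_j-\hat w_j)/m$.

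Now choose the $b^{(i)}$ independently and uniformly at random. The terms $\xi_0^{(i)},\dots,\xi^{(i)}_{n_i+m-1}$ become independent fair signs, independent of $X$, $G$ and the other streams. On $\{\chi_j=1\}$ the data $Z_1^{\sigma_j}$ involve $\xi^{(i)}_q$ only for $q<j$. Hence, for $j\le n_i$, the expectation $E[s_j\hat w_j]$ averages to zero over $b$. By (4.5), the average over $b$ of $n_i^{-1}\sum_{j\le n_i}E\varepsilon_{\sigma_j}$ is at least $2^{-m}c/m-o(1)$. These quantities are bounded, so Fatou's lemma provides one code for which their upper limit is at least $2^{-m}c/m$.

Finally, let $K=S^m$ and fix $b$ and $\ell$. Let $w_{j,\ell}$ be the conditional mean of $W_{\sigma_j+1}$ given the last $\ell$ observations. On $\{\chi_j=1\}$ these observations involve $\xi_q^{(i)}$ only for $j-\ell\le q<j$. Thus $E[s_jw_{j,\ell}]=0$ once $m_i\ge\ell+m$. By (4.5), $\sup_jE|w_j-w_{j,\ell}|\ge2^{-m}c/m$ for every $\ell$, which contradicts (4.1). □

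**Theorem 4.1.** *Suppose* **C0** *and* **C1** *hold. The following statements are equivalent.*

(i) **C3** *holds.*

(ii) *The law of $X$ has a density of the form $f(\omega_1^m)$ with respect to a stationary probability measure.*

(iii) *For every marked version, the rule (3.1) satisfies $\varepsilon_n\to0$ in probability and $n^{-1}\sum_{k\le n}\varepsilon_k\to0$ a.s.*

(iv) *Some rule, possibly depending on the law of $X$, satisfies $n^{-1}\sum_{k\le n}E\varepsilon_k\to0$ for every marked version.*

(v) *Every marked version is approximately Markov.*

*Proof.* Lemma 2.2(i) and Theorem 2.1 show that (i) implies (ii). Conversely, let $P_1=fN$ with $N$ a stationary probability measure, and let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem,

$$\bar\mu_n(B)\to\int f\cdot N(\omega_1^m\in B\mid\mathcal I)\,dN .$$

The conditional probability is a.s. positive on $\{\omega_1^m\in B\}$, so the limit is positive when $\mu_1(B)>0$. Thus (ii) implies (i).

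Assume (i). By Lemma 2.2(i), every marked version satisfies **C0**–**C2** with a finite $\pi$. Theorem 3.1, with $K$ the whole space, gives (iii), and (iv) follows by bounded convergence.

To prove (v), let $N$, $f$ and $F_n$ now refer to the marked version, with $N$ two-sided. By (3.3),

$$\Delta_\ell=\sup_{n\ge\ell}\beta\big(F_n(\cdot\mid\omega_{1-n}^0),F_\ell(\cdot\mid\omega_{1-\ell}^0)\big)\to0\quad N\text{-a.s.}$$

The probability in (4.1) is at most the integral of $f$ over $\theta^{-n}\{\Delta_\ell>\delta\}$. The measure of this set does not depend on $n$ and tends to zero as $\ell\to\infty$. This proves (v).

If (i) fails, so does (ii), and by Theorem 2.1 no probability measure satisfies **C2**. Take $A_i$ and $n_i$ from Lemma 2.2(ii). Put $\kappa(\omega)=i$ if $\omega_1^m\in A_i$, and $\kappa(\omega)=0$ if there is no such $i$. With $K=S^m$ we have $\sigma_j+1=j+m$, so the left side of (4.2) is at least $\bar\mu_{n_i}(A_i)-m/n_i$. Lemma 4.1, with $m_i=\lceil\sqrt{n_i}\,\rceil$, shows that (iv) and (v) fail. Hence (iii) fails too. □

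**Corollary 4.1.** *Let $X$ be real-valued and satisfy* **C0** *and* **C3**, *and suppose $\sup_nE|X_n|^r<\infty$ for some $r>1$. Then (4.1) holds with the difference of the conditional means in place of $\beta$, and the rule (3.1) satisfies*

$$\int x\,\hat F_n(dx)-E[X_{n+1}\mid X_1^n]\to0\quad\text{in probability.}$$

*Proof.* We may take $r\le2$. By Lemma 2.2(i), $N$ is a probability measure under which $\omega_1$ has a finite moment of order $r$. Martingale convergence gives (3.3) for the means, and the proof of (v) applies unchanged.

For $g(x)=x$, the martingale differences used for (3.5) are bounded in $L^r$, by (3.4). Chow's strong law states that martingale differences $D_j$ with $\sum_jE|D_j|^r/j^r<\infty$ have averages tending to zero a.s. (Stout (1974), Theorem 3.3.1). So (3.5) holds for this $g$. Step **(c)** of the proof of Theorem 3.1, applied to the error in the mean truncated at $1$, completes the proof. □

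Thus, in the setting of Section 3 of Caires and Ferreira (2003), their assumptions on the marginals and on moments already yield the approximate Markov property and an asymptotically optimal predictor.

Recurrence cannot be replaced here by eventual stationarity. Let $X_2,X_3,\dots$ be independent fair bits and $X_1=2+\sum_{n\ge2}3^{-n}X_n$. This sequence satisfies **C0** with $m=1$ and is stationary from time 2 on, but it violates (4.1).

The next theorem identifies the sets of contexts at which a null recurrent sequence can be predicted.

**Theorem 4.2.** *Let $X$ be ergodic and satisfy* **C0**, **C1** *and* **C2**, *and let $\pi(K)>0$. There is a rule such that $n^{-1}\sum_{j\le n}E\varepsilon_{\sigma_j}\to0$ for every marked version if and only if $\pi(K)<\infty$.*

*Proof.* By ergodicity, $K$ is a.s. visited infinitely often. If $\pi(K)<\infty$, apply Theorem 3.1 to the marked version, with the rule informed of $K$.

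Suppose $\pi(K)=\infty$, and take sets $K_r\uparrow K$ of finite positive measure. By (2.5), the proportion of the first $n$ visits to $K$ that fall in $K_r$ has upper limit at most $\pi(K_r)/\pi(K_{r'})$ for every $r'>r$. It therefore tends to zero a.s.

Put $r_0=1$ and proceed by induction. Choose $n_i\ge i^2$ so that the expected number of the first $n_i+m$ visits that fall in $K_{r_{i-1}}$ is at most $n_i/(4m)$. Then choose $r_i>r_{i-1}$ so that the expected number of them that fall outside $K_{r_i}$ is also at most $n_i/(4m)$. Put $A_i=K_{r_i}\setminus K_{r_{i-1}}$.

Let $\kappa(\omega)=i$ if the first context of $\omega$ that lies in $K$ belongs to $A_i$, and $\kappa(\omega)=0$ if there is no such $i$. The label $\kappa_{\sigma_j+1}$ is read from one of the visits numbered $j+1,\dots,j+m$. Each visit outside $A_i$ therefore affects at most $m$ indices $j$, and (4.2) holds with $c=1/2$. Apply Lemma 4.1 with $m_i=i$. □

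It remains to ask whether (1.2) is needed at all large orders. It is, even under the strongest assumptions on the marginals considered here.

**Theorem 4.3.** *Let $D$ be any infinite set of positive integers. For every rule there is a bounded sequence $Z$ in $\mathbb R^2$ such that*

(i) *$Z$ is conditionally stationary at every order $\ell\notin D$;*

(ii) *for every $\ell$ there is a constant $C_\ell$ with $P(Z_k^{k+\ell-1}\in\cdot)\le C_\ell\,P(Z_{k'}^{k'+\ell-1}\in\cdot)$ for all $k,k'$;*

(iii) *$Z$ is not approximately Markov, and $\limsup_nn^{-1}\sum_{k\le n}E\varepsilon_k>0$.*

*Proof.* Enumerate $D$ as $m_1<m_2<\cdots$ and put $\alpha_i=2^{-i-2}$. Let $Y^{(1)},Y^{(2)},\dots$ be independent Markov chains on $\{0,1\}$, each starting at $1$ with probability $3/4$. At each step, with probability $p_i$, the $i$-th chain is replaced by a fresh Bernoulli$(\alpha_i)$ variable. Otherwise it keeps its value. Thus $P(Y_t^{(i)}=1)$ decreases from $3/4$ to $\alpha_i$.

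Choose the parameters by induction. First take $n_i\ge im_i$ so large that $P(Y^{(j)}_t=1)\le2\alpha_j$ for all $j<i$ and $t\ge n_i/2$. Then take $p_i>0$ so small that $P(Y_t^{(i)}=1)\ge1/2$ for $t\le n_i+1$. The label $\kappa_t=\min\{i:Y_t^{(i)}=1\}$ is a.s. finite, and $P(\kappa_t=i)\ge1/4$ for $n_i/2\le t\le n_i+1$.

Let $V_1^{(i)},\dots,V^{(i)}_{m_i}$, $i\ge1$, be fair bits independent of everything else, and put

$$V^{(i)}_{t+m_i}=V_t^{(i)}+Y_t^{(i)}\pmod2,\qquad X_t=\sum_{i\ge1}3^{-i}V_t^{(i)} .$$

Then $\kappa_t$ is a fixed function of $(X_t,X_{t+1},\dots)$, and (4.2) holds with $m=1$, $K=\mathbb R$ and $c=1/8$. Lemma 4.1 provides a code for which $Z=Z^b$ satisfies (iii).

Consider a block $Z_k^{k+\ell-1}$, and let $r$ be the number of indices $i$ with $m_i<\ell$. Given all the chains, any $m_i$ consecutive terms of $V^{(i)}$ are independent fair bits, and any $m_i$ consecutive terms of $\xi^{(i)}$ are independent fair signs. These families are conditionally independent of one another. The block can therefore be generated from $y=(Y_k^{(1)},\dots,Y_k^{(r)})$ as follows.

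1. Run the first $r$ chains from $y$.
2. For $i\le r$, draw the first $m_i$ digits $V^{(i)}$ afresh and continue by the recursion. For $i>r$, draw all $\ell$ digits afresh.
3. At times when one of the first $r$ chains equals $1$, take the sign from the stationary stream of the first such chain. At other times draw a fresh sign. Multiply the signs by fresh bits $G_t$.

This procedure does not involve $k$. Each value of $y$ has probability at least $\alpha_1\cdots\alpha_r$ at every time, which proves (ii).

Moreover $y$ can be read from the block, since $Y_k^{(i)}=V_k^{(i)}+V^{(i)}_{k+m_i}$ modulo 2. If $\ell\notin D$, then $r$ is the same for the lengths $\ell$ and $\ell+1$, and Lemma 2.1 gives (i). □

Property (ii) implies **C3**. So, among sequences satisfying (ii), conditional stationarity at a given set of orders guarantees consistent prediction by one rule if and only if that set is cofinite.

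## 5 An Illustration with Gaussian Sequences

The example of Section 1 combines non-stationarity with unbounded memory. In the real Gaussian case conditional stationarity makes the two incompatible, which helps to explain why natural examples have been hard to find. No recurrence is assumed in this section.

**Theorem 5.1.** *Let $X$ be a real Gaussian sequence with non-singular finite-dimensional covariance matrices. Then* **C0** *holds if and only if $X$ is stationary or is a time-homogeneous autoregression of order at most $m$.*

*Proof.* Both kinds of sequence satisfy **C0**. Conversely, under **C0** each $F_\ell$ may be taken to be Gaussian, with affine mean and constant variance. Suppose that for every $\ell\ge m$ the oldest variable has coefficient zero in the mean of $F_{\ell+1}$. Then $F_{\ell+1}$ reduces to $F_\ell$ for all such $\ell$, and $X$ is an autoregression.

Otherwise fix $\ell\ge m$ for which this coefficient $\gamma$ is not zero, and write $w=X_{k+1}^{k+\ell}$. There are an affine function $\alpha$ and a constant $s^2$, both independent of $k$, such that

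$$E[X_{k+\ell+1}\mid w]=\gamma E[X_k\mid w]+\alpha(w),\qquad \operatorname{Var}(X_{k+\ell+1}\mid w)=\gamma^2\operatorname{Var}(X_k\mid w)+s^2 .$$

The left sides are given by $F_\ell$. Hence the Gaussian conditional density $h$ of $X_k$ given $w$ does not depend on $k$.

Let $p_k$ be the density of $X_k^{k+\ell-1}$ and $f$ the density of $F_\ell$. Factoring the density of $X_k^{k+\ell}$ in both directions gives

$$p_k(x_0^{\ell-1})\,f(x_\ell\mid x_0^{\ell-1})=p_{k+1}(x_1^\ell)\,h(x_0\mid x_1^\ell).$$

All four factors are positive and continuous. Divide the identity for $k+1$ by the identity for $k$. The ratios $\rho_k=p_{k+1}/p_k$ then satisfy $\rho_k(x_0^{\ell-1})=\rho_{k+1}(x_1^\ell)$. After $\ell$ iterations,

$$\rho_k(x_0^{\ell-1})=\rho_{k+\ell}(x_\ell^{2\ell-1})\quad\text{for all } x_0,\dots,x_{2\ell-1}.$$

The two sides have no variable in common, so $\rho_k$ is constant. As a ratio of probability densities it equals $1$. Thus $\mu_k$ does not depend on $k$, and $X$ is stationary by (2.1). □
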